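\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remi}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cointegrated volatilities and superconsistent estimation in\\ nonstationary multivariate asymmetric power GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Univariate theory suggests that GARCH models have no unit root problem: apart from the intercept, the quasi-maximum likelihood estimator remains root-$n$ normal when stationarity fails. We show that this is false for the multivariate asymmetric power GARCH$(p,q)$ model with spillovers and one unknown power for each series, and we give the asymptotic theory that replaces it. When the top Lyapunov exponent $\gamma$ is nonnegative, the log-volatilities are cointegrated and the powers determine the cointegrating vectors. The ratios of the powers are estimated at rate $n^{3/2}$ if $\gamma>0$. If $\gamma=0$, the rate is $n$ and the limit is a Dickey--Fuller functional of a reflected Brownian motion. In the latter case the Wald test of equal powers keeps its chi-square limit for Gaussian innovations, but can lose it for other innovations, although it uses the sandwich covariance matrix. An explicit example is given.
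\end{abstract}

\section{Introduction}

The ARCH and GARCH models of Engle (1982) and Bollerslev (1986) were extended to several series by Bollerslev (1990), with constant conditional correlations (CCC). Jeantheau (1998) added volatility spillovers and Francq and Zako\"ian (2012a) added the leverage effect. Boubacar Ma\"inassara, Kadmiri and Saussereau (2022), hereafter BKS, observed that exchange rates call for different power transformations. They proposed the CCC-APGARCH model, in which each series has its own power. They studied the quasi-maximum likelihood estimator (QMLE) and derived a Wald test for the equality of the powers. Their theory requires a negative top Lyapunov exponent $\gamma$, a condition on the unknown parameter and on the unknown law of the innovations.

For one series, much is known without this condition. Jensen and Rahbek (2004) found that the QMLE of the GARCH$(1,1)$ coefficients, with a fixed intercept, remains asymptotically normal in the explosive case. Chan and Ng (2009) considered higher orders. Francq and Zako\"ian (2012b, 2013) treated the unrestricted QMLE of first-order models. Their second paper, which is the closest to ours, includes asymmetry and an unknown power. It shows that everything but the intercept is root-$n$ normal, under an extra condition when $\gamma=0$, and that the usual Wald test of symmetry can be used in all regimes. For several series, Hafner and Preminger (2026) study a nonstationary VEC model with zero intercept and no unknown power. We know of no limit theory for the CCC model with spillovers when $\gamma\ge0$.

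This paper provides such a theory, for all orders and all dimensions $m\ge2$, and shows that the univariate picture does not carry over. The results are summarized below. The number $\varrho$ is a correlation defined in Section~\ref{tests}.

\begin{center}\small
\begin{tabular}{llll}
\hline\hline
Regime & Trend of log-volatilities & Ratios of the powers & Wald test of equal powers\\
\hline
$\gamma<0$ (BKS) & none & rate $n^{1/2}$, normal & $\chi^2$\\
$\gamma=0$ & reflected Brownian motion & rate $n$, Dickey--Fuller type & $\chi^2$ if and only if $\varrho=0$\\
$\gamma>0$ & linear & rate $n^{3/2}$, normal & $\chi^2$\\
\hline\hline
\end{tabular}
\end{center}

The reason is that spillovers keep the power-transformed volatilities within bounded ratios of each other. Their logarithms share one trend, as in the cointegrated systems of Engle and Granger (1987). The rates are those found in linear models by Stock (1987) and West (1988), and regulated Brownian motions occur in the unit root theory of Cavaliere (2005). This pathwise property differs from the co-persistence of Bollerslev and Engle (1993), which concerns forecasts of the variance.

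We use the idea of Jensen and Rahbek and of Francq and Zako\"ian of approximating ratios of volatilities by stationary sequences. Two further difficulties arise. First, the normalized criterion diverges at values arbitrarily close to the true one, and the scale of the data turns a fixed parameter into a moving one. Second, when $\gamma=0$ the analogue of Assumption A2 of Francq and Zako\"ian (2013), which makes the intercept negligible, never holds here (Lemma~\ref{occ}). The error on the intercept must therefore be controlled.

Section~\ref{model} describes the model and its common trend. Section~\ref{est} gives the consistency and the limit law of the QMLE. Section~\ref{tests} deals with Wald tests, Section~\ref{ex} contains the example and Section~\ref{concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Model and common trend}\label{model}

We write $x^\pm=\max(\pm x,0)$. Positive parts, negative parts and powers of vectors are taken componentwise. The norm $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ is the associated matrix norm.

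\subsection{Model presentation}

Let $m\ge2$, $p\ge0$ and $q\ge1$. The CCC-APGARCH$(p,q)$ process is defined for $t\ge1$, from fixed initial values, by
\begin{equation}\label{mod}
\left\{
\begin{aligned}
&\varepsilon_t=D_t\eta_t,\qquad D_t=\diag(h_{1,t}^{1/2},\dots,h_{m,t}^{1/2}),\qquad \sigma_t:=h_t^{\delta/2},\\
&\sigma_t=\omega_0+\sum_{k=1}^q\big\{A_{0k}^+(\varepsilon_{t-k}^+)^{\delta}+A_{0k}^-(\varepsilon_{t-k}^-)^{\delta}\big\}+\sum_{k=1}^pB_{0k}\sigma_{t-k}.
\end{aligned}\right.
\end{equation}
The vectors $\omega_0$ and $\delta=(\delta_1,\dots,\delta_m)'$ and the $m\times m$ matrices $A_{0k}^\pm$, $B_{0k}$ have strictly positive entries. The innovations satisfy:

\medskip
\textbf{A0}: $(\eta_t)_{t\in\mathbb Z}$ is iid and centered, and its covariance is a correlation matrix $R_0$.

\textbf{A1}: $\eta_t$ has a positive density near zero, and $\max_i\E|\eta_{i,t}|^{-s}<\infty$ for some $s>0$.

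\medskip\noindent
Let $\mathcal F_t$ be the $\sigma$-field generated by $(\eta_s)_{s\le t}$.

\subsection{Behaviour outside the stationarity region}

Put $d=\max(p,q)$, with $A_{0k}^\pm=0$ for $k>q$ and $B_{0k}=0$ for $k>p$. Let $z_t\in\R^{md}$ have first block $\sigma_t$ and, for $2\le k\le d$, $k$-th block
\[
\sum_{l=k}^d\big\{A_{0l}^+(\varepsilon_{t-1-l+k}^+)^\delta+A_{0l}^-(\varepsilon_{t-1-l+k}^-)^\delta+B_{0l}\sigma_{t-1-l+k}\big\}.
\]
With $\Phi_k(\eta)=A_{0k}^+\diag\{(\eta^+)^\delta\}+A_{0k}^-\diag\{(\eta^-)^\delta\}+B_{0k}$ and $\mathbf b=(\omega_0',0')'$, we have
\[
z_{t+1}=C_tz_t+\mathbf b,\qquad C_t=C(\eta_t)=\begin{pmatrix}\Phi_1(\eta_t)&I_m&&\\ \vdots&&\ddots&\\ \Phi_{d-1}(\eta_t)&&&I_m\\ \Phi_d(\eta_t)&0&\cdots&0\end{pmatrix}.
\]
The top Lyapunov exponent is $\gamma=\lim_k k^{-1}\E\log\|C_k\cdots C_1\|$. It is the growth rate of the positive solutions of the recursion without intercept, so it equals the exponent of BKS, who use a larger state vector. Unless otherwise stated, $\gamma\ge0$. We set
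\[
Z_t=|z_t|,\qquad L_t=\log Z_t,\qquad a_n=\begin{cases}n&\text{if }\gamma>0,\\ \sqrt n&\text{if }\gamma=0.\end{cases}
\]

\begin{prop}[Cointegration]\label{trend}
Under \textbf{A0} and \textbf{A1}:
\begin{enumerate}
\item[(i)] For each $i$, $|\frac{\delta_i}{2}\log h_{i,t}-L_t|$ is bounded by a constant.
\item[(ii)] The equation $\bar z_{t+1}=C_t\bar z_t$, $t\in\mathbb Z$, has a positive solution such that $|\bar z_1|=1$ and $\bar z_t/|\bar z_t|$ is a fixed function of $(\eta_{t-1},\eta_{t-2},\dots)$. There is a stationary ergodic martingale difference $(\xi_t)$, with $0<\E\xi_t^2<\infty$, such that $\log|\bar z_t|-\gamma t-\sum_{s=1}^{t-1}\xi_s$ is bounded for $t\ge1$.
\item[(iii)] The process $L_{\lceil ns\rceil}/a_n$, $0<s\le1$, converges weakly, for the uniform norm, to
\[
X(s)=\gamma s\quad\text{if }\gamma>0,\qquad X(s)=W(s)-\min_{0\le r\le s}W(r)\quad\text{if }\gamma=0,
\]
where the Brownian motion $W$ is the limit of $n^{-1/2}\sum_{t\le ns}\xi_t$.
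\end{enumerate}
\end{prop}

Thus each $\log h_{i,t}$ has a trend, while $\delta_i\log h_{i,t}-\delta_j\log h_{j,t}$ stays bounded. The proof is in Subsection~\ref{ptrend}.

\section{Estimation when the power is unknown}\label{est}

\subsection{QML estimation}

The parameter is $\nu=(\omega,\vartheta)$. Here $\vartheta$ collects nonnegative matrices $A_k^\pm$ and $B_k$, a vector of powers $\tau$ and a correlation matrix $R$, and $\omega,\tau\in(0,\infty)^m$. The true value is $\nu_0=(\omega_0,\vartheta_0)$. Let $\tilde\sigma_t(\nu)=\tilde h_t^{\tau/2}$ be computed from the data by the recursion in \eqref{mod} with parameter $\nu$. The initial returns and the positive initial values of $\tilde h$ are arbitrary and fixed. With $\tilde D_t=\diag(\tilde h_t^{1/2})$ and $\tilde H_t=\tilde D_tR\tilde D_t$, the QMLE $\hat\nu_n=(\hat\omega_n,\hat\vartheta_n)$ is any measurable minimizer over $\Delta$ of
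\[
\mathcal L_n(\nu)=\sum_{t=1}^n\tilde l_t(\nu),\qquad \tilde l_t(\nu)=\varepsilon_t'\tilde H_t^{-1}\varepsilon_t+\log\det\tilde H_t .
\]
This is the estimator of BKS. It does not use any knowledge of $\gamma$.

\subsection{Asymptotic properties}

Let $\mathcal A^\pm(\zeta)=\sum_kA_k^\pm\zeta^k$, $\mathcal B(\zeta)=I_m-\sum_kB_k\zeta^k$ and $\Pi^\pm(\zeta)=\mathcal B(\zeta)^{-1}\mathcal A^\pm(\zeta)=\sum_{k\ge1}\Pi_k^\pm\zeta^k$. We assume:

\medskip
\textbf{A2}: $\Delta=\Omega\times\Theta$ is compact and $\nu_0$ is an interior point.

\textbf{A3}: on $\Theta$, $R$ is positive definite and $\det\mathcal B(\zeta)\neq0$ for $|\zeta|\le1$.

\textbf{A4}: if $p>0$, then $\mathcal A_0^+,\mathcal A_0^-,\mathcal B_0$ are left coprime and $[A_{0q}^+\ A_{0q}^-\ B_{0p}]$ has rank $m$.

\textbf{A5}: $\E|\eta_t|^4<\infty$.

\medskip\noindent
Compared with the conditions of BKS for asymptotic normality, we have removed $\gamma<0$. We have added only the product form of $\Delta$ and the negative moment in \textbf{A1}, which holds when the marginal densities are bounded near zero. The set $\Theta$ may contain matrices with zero entries. Assumption \textbf{A4} is used only through its known consequence (Francq and Zako\"ian, 2012a; BKS, Proposition 1):
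\begin{equation}\label{ident}
\vartheta\in\Theta\ \text{ and }\ (\Pi^+,\Pi^-)=(\Pi_0^+,\Pi_0^-)\quad\Longrightarrow\quad(\mathcal A^+,\mathcal A^-,\mathcal B)=(\mathcal A_0^+,\mathcal A_0^-,\mathcal B_0).
\end{equation}

The error on the ratios of the powers is measured by $u=(u_2,\dots,u_m)'$, where
\[
r_j=\tau_j/\delta_j,\qquad u_j=r_j-r_1=\frac{\tau_1}{\delta_j}\Big(\frac{\tau_j}{\tau_1}-\frac{\delta_j}{\delta_1}\Big),\qquad u_1=0 .
\]

\begin{thm}[Consistency]\label{cons}
Under \textbf{A0}--\textbf{A4}, $\hat\vartheta_n\to\vartheta_0$ and $a_n\hat u_n\to0$ in probability.
\end{thm}

The proof is in Subsection~\ref{pcons}.

Near $\vartheta_0$ we use the coordinates $\varphi=(v,u)$. The vector $v$ lists the logarithms of the entries of all the $A_k^\pm$ and $B_k$, the number $r_1$ and the subdiagonal entries of $R$, each minus its true value. Define an injective linear map $G$ from the space of $u$ to the space of $v$ as follows:
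\begin{quote}
$Gu$ equals $u_j-u_i$ at position $(i,j)$ of each $A_k^\pm$ and $B_k$, and $0$ at $r_1$ and $R$.
\end{quote}
The proofs show that the observation at time $t$ carries information on $v+L_tGu$, as in a regression on a constant and on $L_t$.

Let $\bar\sigma_t$ be the first block of $\bar z_t$ and put $\bar\varepsilon_{i,t}=\bar\sigma_{i,t}^{1/\delta_i}\eta_{i,t}$. Let $\bar l_t(v)$ be the criterion $\tilde l_t$ computed from the infinite past of $(\bar\varepsilon_t)$, with $\omega=0$ and $u=0$. Its derivatives are stationary, and we define
\[
s_t=\frac{\partial\bar l_t(0)}{\partial v},\qquad I=\E s_ts_t',\qquad J=\E\frac{\partial^2\bar l_t(0)}{\partial v\partial v'},\qquad \Sigma_G=(G'JG)^{-1}G'IG\,(G'JG)^{-1}.
\]
Let $(S,W)$ be a Brownian motion whose covariance is that of $(s_t,\xi_t)$. For the trend $X$ of Proposition~\ref{trend}, put $\bar X=\int_0^1X$, $X^c=X-\bar X$ and $Q=\int_0^1(X^c)^2$. We read $\int X^cdS$ as $\int_0^1XdS-\bar XS(1)$.

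\begin{thm}[Limit law]\label{law}
Under \textbf{A0}--\textbf{A5}, the matrices $I$ and $J$ are positive definite and $(\sqrt n\,\hat v_n,\ a_n\sqrt n\,\hat u_n)$ converges in law to $(v_\infty,u_\infty)$, where
\[
u_\infty=-\frac1Q\,(G'JG)^{-1}G'\!\int X^c\,dS,\qquad v_\infty=-J^{-1}S(1)-\bar X\,Gu_\infty .
\]
In particular, if $\gamma=0$ then $n\hat u_n$ converges in law to $u_\infty$, with $X$ a reflected Brownian motion. If $\gamma>0$, then
\[
n^{3/2}\hat u_n\overset{\mathcal L}{\longrightarrow}\mathcal N\big(0,12\gamma^{-2}\Sigma_G\big),\qquad
\sqrt n\,\hat v_n\overset{\mathcal L}{\longrightarrow}\mathcal N\big(0,J^{-1}IJ^{-1}+3\,G\Sigma_GG'\big).
\]
\end{thm}

The proof is in Subsection~\ref{plaw}.

\begin{remi}
The diagonal coefficients, the correlations and each power taken alone are root-$n$ normal, because the corresponding rows of $G$ vanish. The spillover coefficients inherit the term $-\bar XGu_\infty$. So the error on the ratios, however small, has a first-order effect on them.
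\end{remi}

\begin{remi}
If the power is known, the same proof applies with $r_1$ and $u$ deleted. It gives the limit $\mathcal N(0,J^{-1}IJ^{-1})$, with the corresponding submatrices, for every $\gamma\ge0$. This covers the models of Jeantheau (1998) and Francq and Zako\"ian (2012a).
\end{remi}

\section{Linear tests}\label{tests}

Consider $H_0:\mathbf C\nu_0=\mathbf c$, where $\mathbf C$ has full row rank $k$ and does not involve $\omega$. The Wald statistic is
\[
\mathcal W_n=(\mathbf C\hat\nu_n-\mathbf c)'\big(\mathbf C\hat J^{-1}\hat I\hat J^{-1}\mathbf C'\big)^{-1}(\mathbf C\hat\nu_n-\mathbf c),
\]
where
\[
\hat I=\sum_{t=1}^n\frac{\partial\tilde l_t}{\partial\nu}\frac{\partial\tilde l_t}{\partial\nu'},\qquad
\hat J(a,b)=\sum_{t=1}^n\tr\Big(\tilde H_t^{-1}\frac{\partial\tilde H_t}{\partial\nu_a}\tilde H_t^{-1}\frac{\partial\tilde H_t}{\partial\nu_b}\Big)
\]
are evaluated at $\hat\nu_n$. We set $\mathcal W_n=0$ if an inverse does not exist. This is the test of BKS, with the Hessian replaced by its usual first-derivative form. The matrices include the intercept, so the statistic is the same in all regimes.

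When $\gamma=0$, define
\[
\varrho^2=\frac{\Cov(\xi_t,G's_t)\,(G'IG)^{-1}\Cov(G's_t,\xi_t)}{\E\xi_t^2},\quad\varrho\in[0,1],\qquad
\mathcal T=\frac{\int X^cdW}{(Q\,\E\xi_t^2)^{1/2}} .
\]
The law of $\mathcal T$ is free of parameters.

\begin{thm}[Wald tests]\label{wald}
Assume \textbf{A0}--\textbf{A5} and $H_0$.
\begin{enumerate}
\item[(i)] If $\gamma>0$, then $\mathcal W_n$ converges in law to $\chi^2_k$.
\item[(ii)] If $\gamma=0$, the same holds when $H_0$ involves only diagonal coefficients, $R$ and $\tau_1$, and when $H_0$ is the symmetry hypothesis $\mathcal A_0^+=\mathcal A_0^-$.
\item[(iii)] If $\gamma=0$ and $H_0$ states that $\delta$ is proportional to a given vector, for instance that all the powers are equal, then $\mathcal W_n$ converges in law to
\[
\mathcal W(\varrho)=\big(\varrho\,\mathcal T+\sqrt{1-\varrho^2}\,N_1\big)^2+N_2^2+\dots+N_{m-1}^2,
\]
where the $N_i$ are independent standard normal variables, independent of $\mathcal T$.
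\end{enumerate}
\end{thm}

The next result decides when this last limit is a chi-square. We write $\chi^2_{m-1}(\alpha)$ for the usual critical value at level $\alpha$.

\begin{thm}[Validity and failure on the boundary]\label{dich}
Assume \textbf{A0}--\textbf{A5} and $\gamma=0$.
\begin{enumerate}
\item[(i)] If $\eta_t$ is Gaussian, then $\varrho=0$. Hence $u_\infty$ is mixed normal and $\mathcal W(\varrho)$ is $\chi^2_{m-1}$.
\item[(ii)] If $\varrho>0$, then $\limsup_{\alpha\to0}\alpha^{-1}\PP\{\mathcal W(\varrho)>\chi^2_{m-1}(\alpha)\}=\infty$.
\end{enumerate}
\end{thm}

The failure on the boundary has a consequence inside the stationarity region.

\begin{cor}\label{unif}
In the setting of Theorem~\ref{wald}(iii), suppose that $\varrho>0$ and that $\eta_t$ has a density. For each $M$ there is a level $\alpha$ such that, for every neighbourhood $\mathcal U$ of $\nu_0$,
\[
\liminf_{n\to\infty}\ \sup\big\{\PP_\nu\big(\mathcal W_n>\chi^2_{m-1}(\alpha)\big):\ \nu\in\mathcal U\text{ satisfies }H_0,\ \gamma(\nu)<0\big\}\ \ge\ M\alpha .
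\]
\end{cor}

The three proofs are in Subsections~\ref{pwald} and~\ref{pdich}.

\begin{remi}
Any $c_\alpha$ with $\sup_{0\le\varrho\le1}\PP\{\mathcal W(\varrho)\ge c_\alpha\}\le\alpha$ gives a test of equal powers whose pointwise asymptotic level is at most $\alpha$ for every sign of $\gamma$. Such a value depends only on $\alpha$ and $m$. It exists because $\mathcal W(\varrho)\le\mathcal T^2+\sum_iN_i^2$.
\end{remi}

\section{Illustration}\label{ex}

The case $\varrho>0$ occurs in the ordinary bivariate ARCH(1) model. Take $\delta=(2,2)'$, $R_0=I_2$, and all the entries of $A_{01}^\pm$ equal to $a$. Let $\eta_{1,t}$ be standard normal and let $\eta_{2,t}=\sqrt{1-\theta^2}\,\beta_t+\theta N_t$ with $0<\theta<1$. Here $\beta_t$ is a fair sign, $N_t$ is standard normal, and the three variables are independent. Then \textbf{A0}--\textbf{A5} hold for any admissible $\Delta$, and $\eta_t$ has a smooth positive density.

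The vector $\bar z_t$ is proportional to $(1,1)'$. With $\zeta_t=\log(\eta_{1,t}^2+\eta_{2,t}^2)$ we get $\gamma=\log a+\E\zeta_t$ and $\xi_t=\zeta_t-\E\zeta_t$. Choose $a$ so that $\gamma=0$. With $\pi_{j,t}=\eta_{j,t}^2/(\eta_{1,t}^2+\eta_{2,t}^2)$, differentiation gives $G's_t=(1-\eta_{1,t}^2)\pi_{2,t-1}-(1-\eta_{2,t}^2)\pi_{1,t-1}$. Therefore
\[
\Cov(G's_t,\xi_t)=\E\pi_{1,t}\,\Cov(\eta_{2,t}^2,\zeta_t)-\E\pi_{2,t}\,\Cov(\eta_{1,t}^2,\zeta_t).
\]
As $\theta\to0$, $\eta_{2,t}^2\to1$ and $\zeta_t\to\log(1+\eta_{1,t}^2)$ in $L^2$. The covariance thus tends to
\[
-\E\{(1+\eta_{1,t}^2)^{-1}\}\,\Cov\{\eta_{1,t}^2,\log(1+\eta_{1,t}^2)\}<0 .
\]
So $\varrho>0$ for all small $\theta$, and Theorem~\ref{dich}(ii) and Corollary~\ref{unif} apply.

\section{Conclusion}\label{concl}

The QMLE of the CCC-APGARCH model remains consistent without stationarity, apart from the intercept. Its limit theory, however, is that of a cointegrating regression, and the ratios of the powers become the most accurately estimated parameters. Standard tests remain valid in the explosive case. On the boundary, the sandwich correction no longer protects the test of equal powers against non-Gaussian innovations. Our results assume that all the true coefficients are positive. If some spillovers vanish, several trends may coexist, and we have not treated that case.

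\appendix
\section{Appendix: Proofs of the main results}\label{app}

\subsection{Preliminaries}

The constants $K,c>0$ and $\rho\in(0,1)$ may change from line to line. By \textbf{A0} and \textbf{A1}, the iid variables $e_t=1+\sum_i|\log|\eta_{i,t}||$ have a finite exponential moment.

We call \emph{envelope} a nonnegative sequence $U_t=U(\eta_{t-1},\eta_{t-2},\dots)$ such that $\E e^{cU_t}<\infty$ for some $c>0$. Sums and multiples of envelopes are envelopes. So are $\sup_{k\ge0}(U_{t-k}-\epsilon k)$ for every $\epsilon>0$, and $\sup_{k\ge0}(e_{t-1}+\dots+e_{t-k}-Kk)$ for large $K$. Moreover $\E\max_{t\le n}U_t=O(\log n)$. The symbol $U_t$ denotes an envelope that may change from line to line. It never depends on the lag $k$ or on the parameter.

\paragraph{Products of the matrices $C_t$.}
Let $P_{t,k}=C_{t-1}\cdots C_{t-k}$ and let $\iota(P)$ be the smallest column sum of $P$. The matrix $C_t$ has no zero row or column, and its nonzero entries lie between $e^{-Ke_t}$ and $e^{Ke_t}$. Every product of $d$ consecutive factors has only positive entries. Hence
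\begin{equation}\label{cols}
\iota(P_{t,k})\ge\|P_{t,k}\|\exp\{-K(e_{t-k}+\dots+e_{t-k+d-1})\},
\end{equation}
and $k^{-1}\E\log\iota(P_{t,k})\to\gamma$. Given $\epsilon>0$, we can thus choose $k$, and then $s>0$, such that $\E\{e^{(\gamma-\epsilon)k}/\iota(P_{t,k})\}^s<1$. Since $\iota$ is supermultiplicative, these moments are summable over $k$. It follows that $-\log\iota(P_{t,k})\le U_t-(\gamma-\epsilon)k$ for all $k$. As $z_t\ge P_{t,k}z_{t-k}$ and $Z_t\ge|\omega_0|$, we obtain, for $0\le k<t$,
\begin{equation}\label{growth}
|L_{t+1}-L_t|\le Ke_t,\qquad -U_t-Kk\le L_{t-k}-L_t\le U_t-(\gamma-\epsilon)k .
\end{equation}

We next use the contraction theorem of Birkhoff (1957); see Hennion (1997) for its use with random products. For Hilbert's projective metric, a nonnegative matrix without zero rows is nonexpansive. A matrix with entries in $[e^{-x},e^x]$ maps the nonnegative cone into a set of diameter at most $4x$, and contracts distances by the factor $\tanh x$. Cut $P_{t,k}$ into independent blocks of length $d$. For $k\ge d$, the diameter of its image then has expectation at most $K\rho^k$. These images are nested. So there is a positive unit vector $\bar x_t$, a fixed function of $(\eta_{t-1},\eta_{t-2},\dots)$, such that
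\begin{equation}\label{birk}
\Big|\frac{P_{t,k}x}{|P_{t,k}x|}-\bar x_t\Big|\le e^{U_t-ck}\quad(k\ge0,\ x\ge0,\ x\ne0),\qquad \bar x_{t+1}=\frac{C_t\bar x_t}{|C_t\bar x_t|}.
\end{equation}
The transposed matrices give in the same way a unit vector $w_t$, a fixed function of $(\eta_t,\eta_{t+1},\dots)$, with
\begin{equation}\label{dual}
w_t=\frac{C_t'w_{t+1}}{|C_t'w_{t+1}|},\qquad \min_iw_{i,t}\ge\exp\{-K(e_t+\dots+e_{t+d-1})\}.
\end{equation}

\paragraph{The Gaussian contrast.}
For $y\in\R^m$ put $Y=\diag(y)$, $\Sigma=e^YRe^Y$ and
\[
\Lambda(y,R;\eta)=\eta'\Sigma^{-1}\eta+\log\det\Sigma .
\]
Let $x_t=z_t/Z_t$, so that $x_{i,t}=\sigma_{i,t}/Z_t$ for $i\le m$. Then
\begin{equation}\label{contrast}
\tilde l_t(\nu)-\sum_i\log h_{i,t}=\Lambda(y_t,R;\eta_t),\qquad
y_{i,t}=\frac{\log f_{i,t}}{\tau_i}-\frac{\log x_{i,t}}{\delta_i},\qquad f_{i,t}=\frac{\tilde\sigma_{i,t}(\nu)}{Z_t^{r_i}} .
\end{equation}
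At $\nu_0$, only the initial values distinguish $\tilde\sigma_t$ from $\sigma_t$, so $|y_t|\le K\rho^t$. From $R^{-1}\ge I_m/m$ and $e^{-2x}/m+2x\ge|x|-K$ we get, on $\Theta$,
\begin{equation}\label{coer}
\Lambda(y,R;\eta_t)\ge|y|-Ke_t .
\end{equation}
The function $\E\Lambda(y,R;\eta_t)=\tr(\Sigma^{-1}R_0)+\log\det\Sigma$ has the minimum $\mu_0=m+\log\det R_0$, attained only at $(y,R)=(0,R_0)$. Its Hessian at that point is $\mathfrak q_{R_0}$, where
\begin{equation}\label{quad}
\mathfrak q_R(\dot y,\dot R)=\tr\{(R^{-1}\dot\Sigma)^2\},\qquad\dot\Sigma=\dot YR+\dot R+R\dot Y .
\end{equation}
This form is positive definite, because $\dot R$ has a zero diagonal.

\subsection{Proof of Proposition~\ref{trend} and two lemmas}\label{ptrend}

Each coordinate of $z_t$ is a fixed linear combination of $1$, of the $(\varepsilon^\pm_{j,t-l})^{\delta_j}$ with $l\le q$, and of the $\sigma_{j,t-l}$ with $l\le p$. All these terms enter $\sigma_{i,t}$ with positive coefficients. Hence $cZ_t\le\sigma_{i,t}\le Z_t$, which is (i).

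Define $\bar z_t=\bar Z_t\bar x_t$, where $\bar Z_1=1$ and $\bar Z_{t+1}=|C_t\bar x_t|\bar Z_t$, and put $\bar L_t=\log\bar Z_t$. The bounds (i) and \eqref{growth} also hold for this process, for all $k\ge0$.

Following a device of Benoist and Quint (2016), set $V(z)=\E\log\ip{w_0}{z}$. This function is increasing, and $V(z)-\log|z|$ is bounded. By \eqref{dual} and the independence of $C_t$ and $w_{t+1}$, the difference $\E V(C_tz)-V(z)$ does not depend on $z$. Iteration shows that it equals $\gamma$. Therefore
\[
\xi_t=V(C_t\bar z_t)-V(\bar z_t)-\gamma=V(C_t\bar x_t)-V(\bar x_t)-\gamma
\]
is a stationary ergodic martingale difference. It satisfies $|\xi_t|\le Ke_t$, and summation gives the boundedness in (ii).

Consider two small cubes in the positive orthant, inside the neighbourhood of \textbf{A1}, the second lying strictly above the first in every coordinate. Let $z$ have its first $m$ coordinates at least $c|z|$. If $\eta$ is in the first cube and $\eta^*$ in the second, then $C(\eta^*)z-C(\eta)z$ is nonnegative, with norm at least $c|C(\eta)z|$. Thus
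\[
V(C(\eta^*)z)-V(C(\eta)z)\ge\E\log(1+c\min_iw_{i,0})=:2c_1>0 .
\]
Uniformly in such $z$, it follows that
\begin{equation}\label{nondeg}
\PP\{|V(C_tz)-V(z)-\gamma|\ge c_1\}\ge c .
\end{equation}
In particular $\E\xi_t^2>0$.

Finally, $z_t=P_{t,t-1}z_1+\sum_{s=2}^tP_{t,t-s}\mathbf b$ and $|P_{t,t-s}\bar x_s|=\bar Z_t/\bar Z_s$. By \eqref{cols},
\begin{equation}\label{refl}
\max_{t\le n}\Big|L_t-\max_{1\le s\le t}(\bar L_t-\bar L_s)\Big|\le\log n+K\max_{1\le t\le n+d}e_t .
\end{equation}
The right-hand side has expectation $O(\log n)$. Part (iii) follows from the functional central limit theorem for stationary ergodic martingale differences. \qed

\medskip
From now on, $\kappa_t=Z_t^{-1}+e^{-t}$ and $b_n=n/a_n$. The first lemma measures the time spent at low volatility.

\begin{lem}\label{occ}
For every $s>0$, $\sum_{t\le n}\E\kappa_t^s=O(b_n)$. If $\gamma=0$, then $\sqrt n\big/\sum_{t\le n}Z_t^{-2}=O_\PP(1)$.
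\end{lem}

\begin{proof}
Since $\kappa_t$ is bounded, we may take $s$ small. If $\gamma>0$, use \eqref{growth} with $k=t-1$.

Let $\gamma=0$ and $g(x)=\log(1+e^{sx})$. This function is increasing and convex, and $g''(x)\ge ce^{-sx}$ on any half-line bounded below. Since $V(z_{t+1})\ge V(C_tz_t)$, Taylor's formula and \eqref{nondeg} give
\[
\E g(V(z_{t+1}))-\E g(V(z_t))\ge c\,\E Z_t^{-s}.
\]
By \eqref{refl} and Doob's inequality, $\E g(V(z_{n+1}))=O(\sqrt n)$. Summing over $t$ proves the first claim.

For the second, \eqref{dual} shows that the increment of $\log\{\ip{w_t}{z_t}/\ip{w_t}{\bar z_t}\}$ from $t$ to $t+1$ is
\[
\pi_t=\log\Big(1+\frac{\ip{w_{t+1}}{\mathbf b}}{\ip{w_{t+1}}{C_tz_t}}\Big)\le s^{-1}E_t^sZ_t^{-s},\qquad E_t=e^{K(e_t+\dots+e_{t+d})},
\]
and $E_t$ is independent of $Z_t$. We have $\sum_{t\le n}\pi_t=L_{n+1}-\bar L_{n+1}+O_\PP(1)$. By \eqref{refl}, $n^{-1/2}\sum_{t\le n}\pi_t$ converges in law to $-\min_{[0,1]}W$, which is almost surely positive. For small $s$ and $\theta=s/4$, H\"older's inequality gives
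\[
\sum_{t\le n}\pi_t\le K\Big(\sum_{t\le n}Z_t^{-2}\Big)^\theta\Big(\sum_{t\le n}(E_t^sZ_t^{-s/2})^{1/(1-\theta)}\Big)^{1-\theta}.
\]
The last sum is $O_\PP(\sqrt n)$ by the first claim, and the result follows.
\end{proof}

The second lemma compares the rescaled data with a stationary sequence. For $k\ge1$, let
\[
\Xi^\pm_{j,t,k}=(\eta^\pm_{j,t-k})^{\tau_j}\Big(\frac{\sigma_{j,t-k}}{Z_t}\Big)^{r_j}1_{\{k<t\}},\qquad
\bar\Xi^\pm_{j,t,k}=(\eta^\pm_{j,t-k})^{\tau_j}\Big(\frac{\bar\sigma_{j,t-k}}{\bar Z_t}\Big)^{r_j}.
\]

\begin{lem}\label{coup}
For each $\epsilon>0$ there are $c>0$ and an envelope such that, uniformly for $\tau$ in a compact subset of $(0,\infty)^m$,
\[
\Xi^\pm_{j,t,k}+\bar\Xi^\pm_{j,t,k}\le e^{U_t+\epsilon k},\qquad
|\Xi^\pm_{j,t,k}-\bar\Xi^\pm_{j,t,k}|\le e^{U_t+\epsilon k}\kappa_t^c,\qquad |x_t-\bar x_t|\le e^{U_t}\kappa_t^c .
\]
If $k<t$ and $\pm\eta_{j,t-k}>0$, then $\Xi^\pm_{j,t,k}\ge e^{-U_t-Kk}$. The same lower bound holds for $\bar\Xi$, without the restriction $k<t$.
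\end{lem}

\begin{proof}
The first and last bounds follow from \eqref{growth} and Proposition~\ref{trend}(i).

For $k<t$ we have $|z_t-P_{t,k}z_{t-k}|\le e^{U_t+Kk}$. So \eqref{birk} gives $|x_t-\bar x_t|\le e^{U_t}(e^{-ck}+e^{Kk}/Z_t)$. The choice $k=\min(t-1,\lfloor L_t^+/(2K)\rfloor)$ proves the bound on $|x_t-\bar x_t|$.

Next, $Z_{t+1}/Z_t=|C_tx_t|+|\mathbf b|/Z_t$ and $\bar Z_{t+1}/\bar Z_t=|C_t\bar x_t|$, and both ratios exceed $e^{-Ke_t}$. Their logarithms thus differ by at most $e^{U_{t+1}}\kappa_t^c$. Sum $k$ such terms and use $\kappa_{t-k}\le e^{U_t+Kk}\kappa_t$. For $k<t$ this yields
\[
|\Xi-\bar\Xi|\le(\Xi+\bar\Xi)\min(1,e^{U_t+Kk}\kappa_t^c).
\]
For $k\ge t$ the same inequality is trivial, because $e^k\kappa_t\ge1$. It remains to use $\min(1,x)\le x^\theta$ with $\theta$ small.
\end{proof}

By \textbf{A3}, $|\Pi_k^\pm|\le K\rho^k$ on $\Theta$. Together with \eqref{growth}, this justifies the expansion
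\begin{equation}\label{archinf}
\bar\sigma_t=\sum_{k\ge1}\sum_\pm\Pi_{0k}^\pm(\bar\varepsilon_{t-k}^\pm)^\delta .
\end{equation}

\subsection{Proof of Theorem~\ref{cons}}\label{pcons}

We adapt the compactness argument of Wald (1949) to a parameter that moves with $t$. There are five steps.

\subsubsection{A compact space of filters}

The entry $\Pi^\pm(\zeta)(i,j)$ is a polynomial of degree at most $k_0=(m-1)p+q$, divided by $\det\mathcal B(\zeta)$. The coefficients of this polynomial are bounded by $K\max_{l\le k_0}\Pi_l^\pm(i,j)$. By \textbf{A3} there are therefore $K_0$ and $\rho_0<1$ such that, on $\Theta$,
\begin{equation}\label{cone}
\Pi_k^\pm(i,j)\le K_0\rho_0^k\max_{l\le k_0}\Pi_l^\pm(i,j)\qquad\text{for all }k,i,j .
\end{equation}
Let $\mathcal P$ be the set of triples $\psi=(\Pi,\tau,R)$ in which $(\tau,R)$ lies in the projection of $\Theta$ and $\Pi$ is any array with values in $[0,\infty]$ that satisfies \eqref{cone}. With $g(x)=x/(1+x)$, it is compact for the distance
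\[
|\tau-\tau^*|+|R-R^*|+\sum_k2^{-k}\sum_{i,j,\pm}|g(\Pi_k^\pm(i,j))-g(\Pi_k^{*\pm}(i,j))| .
\]
We call $\psi$ finite if all its coefficients are finite. By \eqref{cone}, the finite points form an open set. Put $\psi_0=(\Pi_0,\delta,R_0)$.

For $\nu\in\Delta$, let $\psi_t(\nu)\in\mathcal P$ have the coefficients $Z_t^{r_j-r_i}\Pi_k^\pm(i,j)$, and the powers and correlations of $\nu$. The intercept and the initial values contribute a bounded nonnegative amount to $\tilde\sigma_t(\nu)$. So in \eqref{contrast},
\begin{equation}\label{fexp}
0\le f_{i,t}-\sum_{k,j,\pm}Z_t^{r_j-r_i}\Pi_k^\pm(i,j)\,\Xi^\pm_{j,t,k}\le K\kappa_t^c .
\end{equation}
For finite $\psi$, define the stationary counterparts
\begin{equation}\label{fbar}
\bar f_{i,t}=\sum_{k,j,\pm}\Pi_k^\pm(i,j)\,\bar\Xi^\pm_{j,t,k},\qquad
\bar y_{i,t}=\frac{\log\bar f_{i,t}}{\tau_i}-\frac{\log\bar x_{i,t}}{\delta_i},\qquad
\bar\ell_t(\psi)=\Lambda(\bar y_t,R;\eta_t),
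\end{equation}
with $\bar\ell_t=\infty$ if some $\bar f_{i,t}$ is zero. Let $\mu(\psi)=\E\bar\ell_t(\psi)$ for finite $\psi$, and $\mu(\psi)=\infty$ otherwise.

\subsubsection{The moving parameter varies slowly}

The occupation measure of $X$ has no atom. By Proposition~\ref{trend}(iii), for each $\epsilon>0$,
\begin{equation}\label{spread}
\lim_{\theta\to0}\limsup_n\PP\Big(\sup_x\#\{t\le n:x\le L_t/a_n\le x+\theta\}>\epsilon n\Big)=0 .
\end{equation}
In particular, the largest number $N_n$ of visits of $(L_t)_{t\le n}$ to an interval of length one is $o_\PP(n)$. Consider the continuous function
\[
\mathfrak h(\psi)=\sum_k2^{-k}\sum_{i,j,\pm}|r_j-r_i|\,\{g(1-g)\}(\Pi_k^\pm(i,j)),
\]
and let $\mathcal P_*$ be its zero set. Each term of $\mathfrak h(\psi_t(\nu))$ is the value at $L_t$ of a function $L\mapsto|a|\{g(1-g)\}(\pi e^{aL})$. This function is the modulus of the derivative of $g(\pi e^{aL})$. It is zero or a logistic density, so it is unimodal, at most $|a|$, and has integral at most one. Its logarithmic derivative is bounded by $|a|$. Hence
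\[
\sum_{t\le n}\mathfrak h(\psi_t(\nu))\le KN_n,\qquad\dist(\psi_{t+1}(\nu),\psi_t(\nu))\le\min\{K,e^{Ke_t}\mathfrak h(\psi_t(\nu))\}.
\]
Truncating $e_t$, we deduce that
\begin{equation}\label{slow}
\sup_{\nu\in\Delta}\frac1n\sum_{t\le n}\big\{\mathfrak h(\psi_t(\nu))+\dist(\psi_{t+1}(\nu),\psi_t(\nu))\big\}=o_\PP(1).
\end{equation}

\subsubsection{Identifiability}\label{pid}

We have $\mu\ge\mu_0$, because $\bar y_t$ is independent of $\eta_t$. We show that $\psi\in\mathcal P_*$ and $\mu(\psi)=\mu_0$ imply $\psi=\psi_0$.

Such a $\psi$ is finite, with $R=R_0$ and $\bar y_t=0$ almost surely. As $\psi\in\mathcal P_*$, $\Pi_k^\pm(i,j)=0$ whenever $r_i\ne r_j$. The factors $\bar Z_t$ therefore cancel, and
\[
\sum_{k,j,\pm}\Pi_k^\pm(i,j)(\bar\varepsilon_{j,t-k}^\pm)^{\tau_j}=\bar\sigma_{i,t}^{\,r_i}.
\]
Take $t$ large and condition on $\mathcal F_{t-2}$. By \textbf{A1} and continuity, this identity holds for all values of $\bar\varepsilon_{t-1}$ near zero. Fix all coordinates but the $j$-th at small positive values. For small $x\ge0$ we get
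\[
k_1+\Pi_1^+(i,j)\,x^{\tau_j}=\{k_2+A_{01}^+(i,j)\,x^{\delta_j}\}^{r_i},
\]
with constants $k_1\ge0$ and $k_2$, and $k_2>0$ because $m\ge2$. Letting $x\to0$ shows that $\tau_j=\delta_j$.

By \eqref{archinf}, we now have $\sum_{k,\pm}(\Pi_k^\pm-\Pi_{0k}^\pm)(\bar\varepsilon_{t-k}^\pm)^\delta=0$. If $k$ were the first lag with a nonzero coefficient, conditioning on $\mathcal F_{t-k-1}$ would contradict the linear independence, near zero, of the functions $1$ and $(x_j^\pm)^{\delta_j}$. Thus $\Pi=\Pi_0$.

\subsubsection{Local lower bounds}

Let $\psi\in\mathcal P$ and $\mu'<\mu(\psi)$. We claim that there are an open set $O\ni\psi$, a stationary ergodic integrable sequence $g_t$ with $\E g_t>\mu'$, and variables $\lambda_t\ge0$ with $\sum_{t\le n}\E\lambda_t=o(n)$, such that for all $\nu\in\Delta$
\begin{equation}\label{minor}
\psi_t(\nu)\in O\quad\Longrightarrow\quad\Lambda(y_t,R;\eta_t)\ge g_t-\lambda_t .
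\end{equation}

Suppose that $\psi$ is finite. By \eqref{coer} and monotone convergence, $g_t=\inf_O\min(\bar\ell_t,M)$ has mean greater than $\mu'$ for large $M$ and small $O$. On $O$, \eqref{cone}, \eqref{fexp} and Lemma~\ref{coup} give $|f_t-\bar f_t|+|x_t-\bar x_t|\le e^{U_t}\kappa_t^c$. By Lemma~\ref{occ}, $n^{-1}\sum_{t\le n}\PP(e^{U_t}\kappa_t^c>\epsilon)\to0$ for each $\epsilon>0$. By \eqref{coer}, $\min(\Lambda,M)$ is a continuous function of $(f,x,\tau,R,\eta)$ when $\eta$ has no zero coordinate, even at points where some $f_i$ vanishes. It is therefore uniformly continuous on compact sets. Let $\lambda_t$ be the largest error made in $\min(\Lambda,M)$ when $(f_t,x_t)$ is replaced by $(\bar f_t,\bar x_t)$. Since $\lambda_t\le M+Ke_t$, the claim follows.

Suppose that some coefficient $\Pi_k^\pm(i,j)$ is infinite, and let $O$ be the set where it exceeds $M$. For $t>k$, \eqref{coer}, \eqref{fexp} and the lower bound of Lemma~\ref{coup} give \eqref{minor} with $\lambda_t=0$ and
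\[
g_t=c(\log M-U_t)^+1_{\{\pm\eta_{j,t-k}>0\}}-Ke_t .
\]
The mean of $g_t$ tends to infinity with $M$. The first $k$ terms are absorbed in $\lambda_t$.

\subsubsection{Conclusion}

Fix $\epsilon>0$ and let $\mathcal N_\epsilon$ be the open ball of radius $\epsilon$ around $\psi_0$. Cover the compact set $\mathcal P_*\setminus\mathcal N_{\epsilon/2}$ by finitely many sets $O$ for which $\E g_t\ge\mu_0+c_0$, with some $c_0>0$. Given $\epsilon'>0$, cover the rest of $\mathcal P_*$ by finitely many sets $O\subset\mathcal N_\epsilon$ for which $\E g_t\ge\mu_0-\epsilon'$. By compactness, there is $\theta>0$ such that the ball of radius $\theta$ around any $\psi$ with $\mathfrak h(\psi)\le\theta$ lies in one of these sets.

Cut $\{1,\dots,n\}$ into blocks of fixed length $T$. Call a block good for $\nu$ if $\psi_t(\nu)$ stays in a single set $O$ on it. By \eqref{slow}, the proportion of bad blocks is $o_\PP(1)$, uniformly in $\nu$. By \eqref{coer} and the integrability of $e_t$, they contribute at least $-o_\PP(n)$ to the criterion. On the good blocks we use \eqref{minor}. By the ergodic theorem, $T$ can be chosen so that the maximum, over the finite cover, of $|T^{-1}\sum_{t\le T}g_t-\E g_t|$ has mean at most $\epsilon'$. Uniformly in $\nu$, we obtain
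\[
\frac1n\sum_{t\le n}\Lambda(y_t,R;\eta_t)\ge\mu_0-2\epsilon'+\frac{c_0}n\#\{t\le n:\psi_t(\nu)\notin\mathcal N_\epsilon\}-o_\PP(1).
\]
At $\nu_0$ the left-hand side tends to $\mu_0$. Since $c_0$ does not depend on $\epsilon'$, it follows that
\begin{equation}\label{most}
\#\{t\le n:\psi_t(\hat\nu_n)\notin\mathcal N_\epsilon\}=o_\PP(n)\qquad\text{for every }\epsilon>0 .
\end{equation}
In particular, for every $\epsilon>0$ and with probability tending to one, $\log\hat A_1^+(1,j)+\hat u_jL_t$ is within $\epsilon$ of $\log A_{01}^+(1,j)$ for at least half of the $t\le n$. By \eqref{spread}, $a_n\hat u_j\to0$ in probability.

As $\max_{t\le n}|L_t|=O_\PP(a_n)$, all the factors $Z_t^{\hat r_j-\hat r_i}$ tend to one, uniformly in $t\le n$. By \eqref{most}, $(\Pi(\hat\vartheta_n),\hat\tau_n,\hat R_n)\to\psi_0$. The compactness of $\Theta$ and \eqref{ident} give $\hat\vartheta_n\to\vartheta_0$. \qed

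\subsection{Proof of Theorem~\ref{law}}\label{plaw}

We bound the derivatives, prove that $I$ and $J$ are invertible, find the limits of the score and of the Hessian, and then control the intercept.

\subsubsection{Derivatives of the criterion}

For fixed $t$, divide the $j$-th series, including its initial values, by $Z_t^{1/\delta_j}$, and divide the initial $\tilde h_j$ by $Z_t^{2/\delta_j}$. Run the filter on these data with the parameter $\varphi=(v,u)$ and the intercepts $\omega_jZ_t^{-r_j}$. Let $F_{i,t}(\omega,\varphi)$ be the logarithm of its $i$-th output at time $t$. Dividing the $i$-th equation of the original filter by $Z_t^{r_i}$ shows that
\[
\log f_{i,t}=F_{i,t}(\omega,v+L_tGu,u).
\]
Define $y_t(\omega,\varphi)$ by the formula in \eqref{contrast}, with $F_{i,t}(\omega,\varphi)$ in place of $\log f_{i,t}$, and put $\ell_t(\omega,\varphi)=\Lambda(y_t(\omega,\varphi),R;\eta_t)$. We then have the exact identity
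\begin{equation}\label{equiv}
\tilde l_t(\omega,v,u)=\sum_i\log h_{i,t}+\ell_t(\omega,v+L_tGu,u).
\end{equation}
Let $\bar F_t(\varphi)=\log\bar f_t$, $\bar y_t(\varphi)$ and $\bar\ell_t(\varphi)$ be given by \eqref{fbar}, with the coefficients $\Pi$ of $\varphi$. By \eqref{archinf}, $\bar y_t(0)=0$. Moreover $\bar l_t(v)-\bar\ell_t(v,0)$ does not depend on $v$.

Let $\omega$ range over a compact box $\Omega'\supset\Omega$ in $(0,\infty)^m$, and $\varphi$ over a small box around zero. On a slightly larger set, Lemma~\ref{coup} gives
\[
|F_t|+|\bar F_t|\le U_t,\qquad|F_t-\bar F_t|\le e^{U_t}\kappa_t^c .
\]
These bounds extend to the derivatives, for the following reason. When the recursion is expanded, $e^{F_{i,t}}$ is a sum of exponentials of affine functions of $(\log\omega,\varphi)$. So $F_{i,t}$ is a log-Laplace transform, and its derivatives are the cumulants of a tilted law. The bound on $F_t$ shows that this law has an exponential moment of some fixed order at most $Ke^{2U_t}$. The derivatives of order $k$ are thus at most $K(1+U_t)^k$. The same holds for $\bar F_t$. We then apply twice Landau's inequality on a box,
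\[
\|\nabla g\|_\infty\le K\big(\|g\|_\infty+\|g\|_\infty^{1/2}\|\nabla^2g\|_\infty^{1/2}\big).
\]
It shows that the first two derivatives of $F_t-\bar F_t$ are at most $e^{U_t}\kappa_t^c$.

Since $\tilde\sigma_t(\omega,\vartheta_0)-\sigma_t$ is bounded, $|y_t(\omega,0)|\le K$. Hence $|y_t(\omega,\varphi)|+|\bar y_t(\varphi)|\le K+|\varphi|U_t$, and the exponentials in $\Lambda$ have as many moments as we wish when $\varphi$ is small. We combine this with $\min(A,e^U\kappa^c)\le A^{1-\theta}e^{\theta U}\kappa^{\theta c}$ for small $\theta$. This gives a neighbourhood $\mathcal V$ of zero and a stationary $\mathcal F_{t-1}$-measurable $\Gamma_t$, with $\E\Gamma_t^{20}<\infty$, such that on $\Omega'\times\mathcal V$
\begin{equation}\label{der}
|\partial\ell_t|+|\partial\bar\ell_t|\le(1+|\eta_t|^2)\Gamma_t,\qquad|\partial\ell_t-\partial\bar\ell_t|\le(1+|\eta_t|^2)\Gamma_t\kappa_t^c .
\end{equation}
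Here $\partial$ is any derivative of order one or two in $(\omega,\varphi)$. The same bounds hold for $y_t$ and $\bar y_t$, without the factor in $\eta_t$. Note that $\bar\ell_t$ and $\bar y_t$ do not depend on $\omega$. By H\"older's inequality and Lemma~\ref{occ},
\begin{equation}\label{sum}
\sum_{t\le n}\E\{(1+\Gamma_t^2)\kappa_t^c\}=O(n^{1/10}b_n).
\end{equation}

\subsubsection{Invertibility of the matrices $J$ and $I$}

Let a dot denote the derivative at $\varphi=0$ in a direction $\dot v$, with $u=0$. By \eqref{quad}, $\dot v'J\dot v=\E\mathfrak q_{R_0}(\dot{\bar y}_t,\dot R)$. Suppose that this is zero. Then $\dot R=0$ and $\dot{\bar y}_t=0$. The second equation reads
\[
\sum_{k,j,\pm}\big\{\dot\Pi_k^\pm(i,j)+\dot r_1\delta_j\Pi_{0k}^\pm(i,j)\log|\bar\varepsilon_{j,t-k}|\big\}(\bar\varepsilon^\pm_{j,t-k})^{\delta_j}=\dot r_1\,\bar\sigma_{i,t}\log\bar\sigma_{i,t}.
\]
As in Subsection~\ref{pid}, let $x=\bar\varepsilon_{j,t-1}$ decrease to zero with the other coordinates fixed. Apart from the term in $\dot r_1x^{\delta_j}\log x$, both sides are a constant plus $O(x^{\delta_j})$. So $\dot r_1=0$, and then $\dot\Pi^\pm=0$ as before. This means $\dot{\mathcal A}^\pm=\dot{\mathcal B}\Pi_0^\pm$. Hence $(\mathcal B_0+\theta\dot{\mathcal B})\Pi_0^\pm=\mathcal A_0^\pm+\theta\dot{\mathcal A}^\pm$ for all $\theta$. Taking $\theta$ small, \textbf{A2} and \eqref{ident} give $\dot v=0$.

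Given $\mathcal F_{t-1}$, $\dot v's_t=\tr\{R_0^{-1}\dot\Sigma_t(I_m-R_0^{-1}\eta_t\eta_t')\}$ is a centered polynomial in $\eta_t$. So $(s_t)$ is a martingale difference. By \textbf{A1}, this polynomial vanishes almost surely only if $\dot\Sigma_t=0$. Thus $\dot v'I\dot v=0$ implies $\dot v'J\dot v=0$, and $I$ is also positive definite.

\subsubsection{Convergence of the score and of the Hessian}

Let $\mathbb D_n$ multiply $v$ by $\sqrt n$ and $u$ by $a_n\sqrt n$. Write $\mathrm{Id}$ for identity matrices and put
\[
M_{nt}=\begin{pmatrix}\mathrm{Id}&(L_t/a_n)G\\0&a_n^{-1}\mathrm{Id}\end{pmatrix},\qquad M(s)=\big(\mathrm{Id}\ \ X(s)G\big).
\]
The matrices $M_{nt}$ are predictable and $\max_{t\le n}\|M_{nt}\|=O_\PP(1)$. By \eqref{equiv}, the normalized score and Hessian in $\varphi$ are
\[
\mathcal S_n(\omega)=\frac1{\sqrt n}\sum_{t\le n}M_{nt}'\nabla_\varphi\ell_t(\omega,0),\qquad
\mathcal H_n(\omega,\varphi)=\frac1n\sum_{t\le n}M_{nt}'\nabla_\varphi^2\ell_t(\omega,v+L_tGu,u)M_{nt}.
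\]

Since $|y_t(\omega_0,0)|\le K\rho^t$, the conditional mean of $\nabla_\varphi\ell_t(\omega_0,0)-\nabla\bar\ell_t(0)$ is $O(\Gamma_t\rho^t)$. By \eqref{der}, \eqref{sum} and \textbf{A5}, its second moments sum to $o(n)$. So $\ell_t$ can be replaced by $\bar\ell_t$ in $\mathcal S_n(\omega_0)$.

The normalized partial sums of the stationary martingale difference $(s_t,\xi_t)$ converge to $(S,W)$. By \eqref{refl}, this holds jointly with the convergence of $L_t/a_n$. Theorem 2.2 of Kurtz and Protter (1991) states that if adapted integrands and martingale integrators with bounded second moments converge jointly, then so do the stochastic integrals. Hence, jointly with the above,
\begin{equation}\label{score}
\mathcal S_n(\omega_0)\overset{\mathcal L}{\longrightarrow}\int_0^1M'dS .
\end{equation}
Applying \eqref{der} and \eqref{sum} to $\partial_\omega\nabla_\varphi\ell_t$ gives, uniformly on $\Omega'$,
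\begin{equation}\label{lip}
|\mathcal S_n(\omega)-\mathcal S_n(\omega_0)|\le|\omega-\omega_0|\,O_\PP(n^{1/10-1/2}b_n).
\end{equation}

By Theorem~\ref{cons}, $\max_{t\le n}|v+L_tGu|+|u|=o_\PP(1)$ uniformly on the segment $[0,\hat\varphi_n]$. On this segment, \eqref{der} and \eqref{sum} allow us to replace $\ell_t$ by $\bar\ell_t$ in $\mathcal H_n$. We can then replace its argument by zero, because $\E\sup_{|\varphi|\le\theta}|\nabla^2\bar\ell_t(\varphi)-\nabla^2\bar\ell_t(0)|\to0$ as $\theta\to0$. Finally, approximate $L_t/a_n$ by step functions on a fine fixed partition of $[0,1]$, and apply the ergodic theorem on each piece. Uniformly in $\omega\in\Omega'$ and $\varphi\in[0,\hat\varphi_n]$, and jointly with \eqref{score}, we get
\begin{equation}\label{hess}
\mathcal H_n(\omega,\varphi)\overset{\mathcal L}{\longrightarrow}\mathbf J:=\int_0^1M'JM\,ds .
\end{equation}
As in Sims, Stock and Watson (1990), pass to the coordinates $(v+\bar XGu,u)$. Then $M$ becomes $(\mathrm{Id}\ \ X^cG)$, and $\mathbf J$ becomes the positive definite matrix $\diag(J,Q\,G'JG)$.

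\subsubsection{The intercept}

With probability tending to one, $\hat\vartheta_n$ is interior to $\Theta$. As $\Delta$ is a product, the first-order condition in $\varphi$ holds:
\begin{equation}\label{foc}
0=\mathcal S_n(\hat\omega_n)+\Big\{\int_0^1\mathcal H_n(\hat\omega_n,s\hat\varphi_n)\,ds\Big\}\mathbb D_n\hat\varphi_n .
\end{equation}
We claim that $\mathcal S_n(\hat\omega_n)-\mathcal S_n(\omega_0)=o_\PP(1)$. If $\gamma>0$, this is \eqref{lip}.

Let $\gamma=0$. Equations \eqref{score}--\eqref{foc} give $\mathbb D_n\hat\varphi_n=O_\PP(n^{1/10})$. By the definition of $\hat\nu_n$ and a Taylor expansion at $\hat\varphi_n$,
\begin{equation}\label{up}
\mathcal L_n(\hat\omega_n,\vartheta_0)-\mathcal L_n(\nu_0)\le\mathcal L_n(\hat\omega_n,\vartheta_0)-\mathcal L_n(\hat\nu_n)=O_\PP(n^{1/5}).
\end{equation}
Split $\sum_t\ell_t(\omega,0)$ into its predictable part $\mathcal K_n(\omega)$ and a martingale $\mathcal M_n(\omega)$. We have
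\[
\tilde\sigma_t(\omega,\vartheta_0)-\sigma_t=\mathcal B_0(1)^{-1}(\omega-\omega_0)+O(\rho^t),
\]
so $|y_t(\omega,0)|\ge c|\omega-\omega_0|/Z_t-K\rho^t$. On bounded sets, $\E\Lambda(y,R_0;\eta_t)-\mu_0$ lies between $c|y|^2$ and $K|y|^2$. Therefore
\[
\mathcal K_n(\omega)-\mathcal K_n(\omega_0)\ge c|\omega-\omega_0|^2\sum_{t\le n}Z_t^{-2}-K .
\]
Since $\tilde\sigma_t$ is affine in $\omega$, every derivative of $\mathcal M_n$ of positive order is a martingale with increments at most $K(1+|\eta_t|^2)/Z_t$. Sobolev's inequality on $\Omega'$ and Lemma~\ref{occ} give
\[
\E\sup_{\Omega'}|\nabla\mathcal M_n|^2\le K\sum_{t\le n}\E Z_t^{-2}=O(\sqrt n).
\]
Inserting these bounds in \eqref{up} yields
\[
c|\hat\omega_n-\omega_0|^2\sum_{t\le n}Z_t^{-2}\le|\hat\omega_n-\omega_0|\,O_\PP(n^{1/4})+O_\PP(n^{1/5}).
\]
By the second part of Lemma~\ref{occ}, $\hat\omega_n-\omega_0=O_\PP(n^{-3/20})$. The right-hand side of \eqref{lip} at $\hat\omega_n$ is then $O_\PP(n^{-1/20})$, which proves the claim.

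\subsubsection{Conclusion}

By \eqref{score}, \eqref{hess} and \eqref{foc}, $\mathbb D_n\hat\varphi_n$ converges in law to $-\mathbf J^{-1}\int M'dS$. In the coordinates $(v+\bar XGu,u)$, this vector is $(-J^{-1}S(1),u_\infty)$, as stated. If $\gamma>0$, then $\bar X=\gamma/2$ and $Q=\gamma^2/12$, and $\int X^cdS$ is $\mathcal N(0,QI)$ and independent of $S(1)$. This gives the two covariance matrices. \qed

\subsection{Proof of Theorem~\ref{wald}}\label{pwald}

We write $\hat I$ and $\hat J$ in the coordinates $(\omega,\varphi)$. The $t$-th term of $\hat J$ is the form $\mathfrak q_R$ applied to the derivatives of $(y_t,R)$. The argument that gave \eqref{hess} shows that, jointly with the estimator,
\[
\mathbb D_n^{-1}\hat J_{\varphi\varphi}\mathbb D_n^{-1}\overset{\mathcal L}{\longrightarrow}\mathbf J,\qquad
\mathbb D_n^{-1}\hat I_{\varphi\varphi}\mathbb D_n^{-1}\overset{\mathcal L}{\longrightarrow}\mathbf I:=\int_0^1M'IM\,ds .
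\]

We first show that the intercept blocks have no effect. For $N=\hat I$ or $N=\hat J$, \eqref{der} and \eqref{sum} give
\[
N_{\omega\omega}=O_\PP(n^{1/10}b_n),\qquad N_{\omega\varphi}\mathbb D_n^{-1}=O_\PP(n^{1/10-1/2}b_n).
\]
Also $\hat J_{\omega\omega}^{-1}=O_\PP(1/b_n)$. If $\gamma>0$, the term $t=1$ suffices, since $\partial\tilde\sigma_1/\partial\omega'=I_m$. If $\gamma=0$, Theorem~\ref{law} gives $\hat r_i-1=O_\PP(n^{-1/2})$ and $\max_{t\le n}|\hat v_n+L_tG\hat u_n|=O_\PP(n^{-1/2})$. Hence $\max_{t\le n}|\tilde\sigma_t(\hat\nu_n)|/Z_t=O_\PP(1)$. Moreover $\partial\tilde\sigma_t/\partial\omega'\to\mathcal B(1)^{-1}$ uniformly on $\Theta$. The bound then follows from the second part of Lemma~\ref{occ}.

Put $P=\hat J_{\omega\omega}^{-1}\hat J_{\omega\varphi}$. The $\varphi$-block of the sandwich matrix is $\hat J_*^{-1}\hat I_*\hat J_*^{-1}$, where
\[
N_*=N_{\varphi\varphi}-P'N_{\omega\varphi}-N_{\varphi\omega}P+P'N_{\omega\omega}P .
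\]
The bounds above give $\mathbb D_n^{-1}(N_*-N_{\varphi\varphi})\mathbb D_n^{-1}=O_\PP(n^{3/10-1}b_n)=o_\PP(1)$. The normalized $\varphi$-block thus converges to $\mathbf J^{-1}\mathbf I\mathbf J^{-1}$. In the coordinates $(v+\bar XGu,u)$, this limit is $\diag(J^{-1}IJ^{-1},\Sigma_G/Q)$.

Replace each logarithmic coordinate $v_a$ by $e^{v_a}-1$. This changes none of the limits, and $H_0$ becomes a linear constraint $\mathbf C_vv+\mathbf C_uu=0$.

(i) If $\gamma>0$, the limit of $\mathbb D_n\hat\varphi_n$ is normal, with the nonrandom covariance $\mathbf J^{-1}\mathbf I\mathbf J^{-1}$. The statistic depends on $(\mathbf C_v\ \mathbf C_u)\mathbb D_n^{-1}$ only through its row space. Every subsequence has a further subsequence along which orthonormal bases of these spaces converge. Along it, the limit is $\chi_k^2$.

(ii) In both cases $\mathbf C_u=0$ and, under $H_0$, $\mathbf C_vG=0$. Then $\mathbf C_vv_\infty=-\mathbf C_vJ^{-1}S(1)$ is normal, and its covariance is consistently estimated.

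(iii) The hypothesis is $u=0$. The limit of $\mathcal W_n$ is the squared Euclidean norm of $Q^{-1/2}\int X^cdB$, where $B=(G'IG)^{-1/2}G'S$ is a standard Brownian motion. After a rotation,
\[
B_1=\varrho\,W/(\E\xi_t^2)^{1/2}+\sqrt{1-\varrho^2}\,B_0,
\]
where $W,B_0,B_2,\dots,B_{m-1}$ are independent. Conditioning on $W$ gives $\mathcal W(\varrho)$. \qed

\subsection{Proof of Theorem~\ref{dich} and of Corollary~\ref{unif}}\label{pdich}

\subsubsection{Gaussian innovations}

Write $C_t\bar z_t=\mathbf A_t\bar\sigma_t+\mathbf B\bar z_t$, where the $md\times m$ matrix $\mathbf A_t$ stacks the $\Phi_k(\eta_t)-B_{0k}$ and $\mathbf B$ is constant. By \textbf{A3} and \eqref{growth}, $\bar z_t=\sum_{k\ge1}\mathbf B^{k-1}\mathbf A_{t-k}\bar\sigma_{t-k}$. Fix $u$, put $\mathbf U=\diag(u_1,\dots,u_m)$ and define
\[
q_t=\sum_{k\ge1}\mathbf B^{k-1}\mathbf A_{t-k}\mathbf U\bar\sigma_{t-k}.
\]
The parameter $v=\theta Gu$ has the coefficients $e^{-\theta\mathbf U}\Pi_{0k}^\pm e^{\theta\mathbf U}$. So the derivative $\dot\sigma_t$ of the filter in this direction is the first block of $q_t$ minus $\mathbf U\bar\sigma_t$. Consequently
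\begin{equation}\label{cob}
\mathbf A_t\dot\sigma_t=C_tq_t-q_{t+1}.
\end{equation}
The score in this direction is
\[
u'G's_t=2\sum_i\{1-\eta_{i,t}(R_0^{-1}\eta_t)_i\}\frac{\dot\sigma_{i,t}}{\delta_i\bar\sigma_{i,t}} .
\]
Gaussian integration by parts (Stein's identity) gives $\E[\{1-\eta_i(R_0^{-1}\eta)_i\}g(\eta)]=-\E[\eta_i\partial_ig(\eta)]$. We apply it, given $\mathcal F_{t-1}$, to $g(\eta)=V(C(\eta)\bar z_t)$. This is legitimate because $\eta_ig$ is locally absolutely continuous in $\eta_i$ and $0\le\eta_i\partial_ig\le\delta_i$. The operator $\eta_i\partial_i$ multiplies the $i$-th column of $\mathbf A_t$ by $\delta_i$ and cancels the others. Using \eqref{cob} and \eqref{dual}, we find
\[
\E(u'G's_t\,\xi_t)=-2\,\E\frac{\ip{w_{t+1}}{\mathbf A_t\dot\sigma_t}}{\ip{w_{t+1}}{\bar z_{t+1}}}
=2\,\E\bigg[\frac{\ip{w_{t+1}}{q_{t+1}}}{\ip{w_{t+1}}{\bar z_{t+1}}}-\frac{\ip{w_t}{q_t}}{\ip{w_t}{\bar z_t}}\bigg].
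\]
The ratio $\ip{w_t}{q_t}/\ip{w_t}{\bar z_t}$ is stationary and bounded by $|u|$, so this expectation is zero. Hence $\varrho=0$, and $G'S$ is independent of $W$.

\subsubsection{The tail of the limit law}

We may take $W$ standard. The main point is that, for large $x$,
\begin{equation}\label{cubic}
\E\big[e^{\mathcal T^2/2}1_{\{|\mathcal T|\le x\}}\big]\ge cx^3,
\end{equation}
whereas a normal variable would give a multiple of $x$. We use the method of mixtures of Robbins and Siegmund (1970). Let $\PP_{\mu,k}$ be the law under which $dW=(\mu-kX)ds+dB$, with $B$ a standard Brownian motion. The drift has linear growth, so Girsanov's theorem applies. The density of $\PP_{\mu,k}$ is
\[
\exp\big\{aW(1)-a^2/2-kQ^{1/2}\mathcal T-k^2Q/2\big\},\qquad a=\mu-k\bar X .
\]
Its integral over $(\mu,k)\in\R^2$ is $2\pi Q^{-1/2}e^{\{W(1)^2+\mathcal T^2\}/2}$. The left-hand side of \eqref{cubic} therefore equals
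\begin{equation}\label{mix}
\frac1{2\pi}\iint\E_{\mu,k}\big[Q^{1/2}e^{-W(1)^2/2}1_{\{|\mathcal T|\le x\}}\big]\,d\mu\,dk .
\end{equation}

Take $\mu=k\beta$ with $\beta\in[1,2]$, and let $k\to\infty$. All the estimates below are uniform in $\beta$. The process $O(s)=\int_0^se^{-k(s-r)}dB(r)$ satisfies $\sup_{[0,1]}|O|=o_\PP(1)$, $k\int_0^1O^2\to1/2$ in probability, and $\int_0^1O=O_\PP(1/k)$. Put $Y(s)=\beta(1-e^{-ks})+O(s)$ and $\ell=X-W$. Then $e^{ks}X(s)=e^{ks}Y(s)+\int_0^se^{kr}d\ell(r)$. By Skorokhod's lemma, the last integral equals $\max_{r\le s}\{e^{kr}Y(r)\}^-$. With probability tending to one, $Y>0$ on $[1/k,1]$, and this maximum is then at most $e\sup|O|$. So $\ell(1)=o_\PP(1)$ and, uniformly in $s$,
\[
X(s)=\beta-\{\beta+o_\PP(1)\}e^{-ks}+O(s).
\]
It follows that $W(1)$, $X(1)$ and $\bar X$ tend to $\beta$, and that $kQ\to(1+\beta^2)/2$, in probability. By It\^o's formula,
\[
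Q^{1/2}\mathcal T=\tfrac12\{X(1)^2-1\}-\bar XW(1)\to-(1+\beta^2)/2 .
\]
Hence $\mathcal T^2/k\to(1+\beta^2)/2\le5/2$. For large $x$, the integrand in \eqref{mix} is thus at least $c/x$ on the region $x^2/6\le k\le x^2/3$, $k\le\mu\le2k$. This region has area $x^4/24$, which proves \eqref{cubic}.

Let $g(\lambda)=\E e^{\lambda\mathcal T-\lambda^2/2}$. By \eqref{cubic} and Fubini's theorem, $\int_{-x-1}^{x+1}g\ge cx^3$. So the average of $g$ over $[-x,x]$ tends to infinity with $x$.

Let $\mathbf Y=(\varrho\mathcal T+\sqrt{1-\varrho^2}N_1,N_2,\dots,N_{m-1})'$, and let $\mathbf e$ be uniform on the Euclidean unit sphere of $\R^{m-1}$, independent of $\mathbf Y$. Then
\[
\E\exp\{\lambda\ip{\mathbf e}{\mathbf Y}-\lambda^2/2\}=\E g(\lambda\varrho\,\mathbf e_1).
\]
After averaging over $\mathbf e$, the left-hand side is the mean of a positive nondecreasing function of $\mathcal W(\varrho)$. This mean is one for a $\chi^2_{m-1}$ variable.

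If (ii) were false, there would be $K\ge1$ with $\PP\{\mathcal W(\varrho)>y\}\le K\PP(\chi^2_{m-1}>y)$ for all $y$. Then $\E g(\lambda\varrho\,\mathbf e_1)\le K$ for all $\lambda$. Average over $\lambda\in[-x,x]$ and let $x\to\infty$. Since $\varrho\,\mathbf e_1\ne0$ almost surely, Fatou's lemma gives a contradiction. \qed

\subsubsection{Proof of the corollary}

Choose $\alpha$ with $\PP\{\mathcal W(\varrho)>\chi^2_{m-1}(\alpha)\}\ge M\alpha$. Multiply all the matrices $A_{0k}^\pm$ and $B_{0k}$ by $\theta<1$. The hypothesis $H_0$ still holds. Each term in an entry of $P_{t,k}$ contains at least $\lfloor k/d\rfloor$ of these coefficients, so the new exponent is at most $d^{-1}\log\theta<0$.

Dilations act continuously on $L^1(\R^m)$. For fixed $n$ and fixed initial values, the law of the sample therefore converges in total variation to its law under $\nu_0$ as $\theta\to1$. The supremum in the corollary is thus at least the rejection probability under $\nu_0$. Theorem~\ref{wald}(iii) and the portmanteau theorem complete the proof. \qed

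\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}\small
\item Benoist, Y. and Quint, J.-F. (2016). Central limit theorem for linear groups. \emph{Ann. Probab.} 44, 1308--1340.
\item Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 219--227.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.
\item Bollerslev, T. (1990). Modelling the coherence in short-run nominal exchange rates: a multivariate generalized ARCH model. \emph{Rev. Econom. Statist.} 72, 498--505.
\item Bollerslev, T. and Engle, R. F. (1993). Common persistence in conditional variances. \emph{Econometrica} 61, 167--186.
\item Boubacar Ma\"inassara, Y., Kadmiri, O. and Saussereau, B. (2022). Estimation of multivariate asymmetric power GARCH models. \emph{J. Multivariate Anal.} 192. arXiv:1812.02061.
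\item Cavaliere, G. (2005). Limited time series with a unit root. \emph{Econometric Theory} 21, 907--945.
\item Chan, N. H. and Ng, C. T. (2009). Statistical inference for non-stationary GARCH$(p,q)$ models. \emph{Electron. J. Stat.} 3, 956--992.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
\item Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica} 55, 251--276.
\item Francq, C. and Zako\"ian, J.-M. (2012a). QML estimation of a class of multivariate asymmetric GARCH models. \emph{Econometric Theory} 28, 179--206.
\item Francq, C. and Zako\"ian, J.-M. (2012b). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 821--861.
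\item Francq, C. and Zako\"ian, J.-M. (2013). Inference in nonstationary asymmetric GARCH models. \emph{Ann. Statist.} 41, 1970--1998.
\item Hafner, C. M. and Preminger, A. (2026). A zero intercept Vec model. ISBA Reprint 2026/12, UCLouvain.
\item Hennion, H. (1997). Limit theorems for products of positive random matrices. \emph{Ann. Probab.} 25, 1545--1587.
\item Jeantheau, T. (1998). Strong consistency of estimators for multivariate ARCH models. \emph{Econometric Theory} 14, 70--86.
\item Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20, 1203--1226.
\item Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19, 1035--1070.
\item Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41, 1410--1429.
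\item Sims, C. A., Stock, J. H. and Watson, M. W. (1990). Inference in linear time series models with some unit roots. \emph{Econometrica} 58, 113--144.
\item Stock, J. H. (1987). Asymptotic properties of least squares estimators of cointegrating vectors. \emph{Econometrica} 55, 1035--1056.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.
\item West, K. D. (1988). Asymptotic normality, when regressors have a unit root. \emph{Econometrica} 56, 1397--1417.
\end{list}

\end{document}
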